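# Portfolio Selection within a Constant Factor of the Best Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Cover's investment game with $N$ stocks and arbitrary nonnegative price relatives, measuring logarithmic loss from the best stock of each day. Let $b_N(\eta)$ be the least additive term with which an on-line strategy can stay, at all times, within $\eta$ times the loss of the best constant rebalanced portfolio. For every fixed $\eta>1$ we prove that

$$b_N(\eta)\sim\frac{\pi}{e\sin(\pi/\eta)}\,N^{1/\eta}\qquad(N\to\infty).$$

Two familiar features of the case $\eta=1$ disappear. Horse races are not the hardest markets: for them the leading constant is $\eta/e$. Cover's algorithm is not asymptotically optimal: with any prior, its leading constant is strictly larger than the one above. For fixed $N$ and $\eta\downarrow1$ we show that $b_N(\eta)=(N-1)\ln\frac1{\eta-1}+O(1)$. For fixed $N$ we also find the minimax regret over markets whose best constant rebalanced portfolio loses at most $L$; it is $(N-1)\ln L+O(1)$ as $L\to\infty$.

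## 1 INTRODUCTION

Since the work of Littlestone and Warmuth [7], many guarantees in on-line prediction have had two parts: a multiple of the best expert's loss, and an additive term. For finite pools of experts, Vovk [13] determined how far the multiple can be traded against the additive term, and showed that the Aggregating Algorithm (AA) attains the boundary.

Vovk and Watkins [14] carried this out for Cover's game of portfolio selection [2]. For an arbitrary countable pool, their bound at a learning rate $\eta>1$ multiplies the best expert's loss by $\eta$ and leaves the additive term unchanged, so nothing is gained. For the pool of constant rebalanced portfolios they treat only $\eta\le1$, and bound the extra loss after $T$ days by $\frac{N-1}{2\eta}\ln T+O(1)$. At $\eta=1$ this is the bound of Cover and Ordentlich [3], which is optimal up to the $O(1)$ term [10].

We show that for constant rebalanced portfolios a multiple $\eta>1$ gains a great deal, and we determine how much. The dependence on $T$ vanishes, and the linear dependence on $N$ falls to $N^{1/\eta}$. Our main result (Section 3) is a lower bound and an algorithm whose leading constants agree as $N\to\infty$. For example, the price of staying within twice the loss of the best constant rebalanced portfolio is asymptotically $\frac\pi e\sqrt N$.

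The proof in [14], like that in [3], mixes constant rebalanced portfolios and then reduces arbitrary markets to horse races. Section 4 shows that neither step is sharp when $\eta>1$ and $N$ is large. In Section 5 we fix $N$ and let $\eta$ decrease to $1$. This gives the exact growth of the regret in terms of the best loss. Its coefficient is $N-1$, twice the usual coefficient of $\ln T$.

The closest earlier results are small-loss regret bounds. The logarithmic bound of Orabona, Cesa-Bianchi and Gentile [9] applies to portfolios when the normalized price relatives are bounded away from zero. Without that assumption, Tsai, Lin and Li [12] obtain regret $O(\sqrt{NL^*}\ln T+N\ln^2T)$ with a fast algorithm, where $L^*$ is the best loss. For fixed $\eta>1$ this gives an additive term $O(N\ln^2T)$. We know of no earlier additive term for unrestricted markets that is independent of $T$.

The exponent $1/\eta$ has appeared in data compression, which corresponds to horse races. Gagie [5] stores a distribution on $N$ symbols in $O(N^{1/\eta}\log N)$ bits so that the cross-entropy is at most $\eta$ times the entropy plus a constant, for $\eta\ge2$. Gagie and Manzini [6] find essentially the same exponent in the memory required by one-pass compressors. Those results allow a constant overhead for every symbol, which our problem forbids.

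Our proofs use three classical ideas: Shtarkov's summation argument [11], following the regularized leader (see [8]), and Edmonds's extension of a vector in a polymatroid to a base [4]. Near the boundary of the simplex our regularizer resembles the power-law potentials of Audibert and Bubeck [1].

## 2 COVER'S GAME

The stocks are numbered $1,\dots,N$, where $N\ge2$. A *portfolio* is a point of the simplex

$$\Gamma=\Bigl\{\gamma\in[0,1]^N:\textstyle\sum_n\gamma[n]=1\Bigr\}.$$

We divide each day's price relatives by the largest of them, so the outcome space is $\Omega=\{\omega\in[0,1]^N:\|\omega\|_\infty=1\}$. The protocol is:

FOR $t=1,2,\dots$
  Learner chooses $\gamma_t\in\Gamma$
  Nature chooses $\omega_t\in\Omega$
  Learner loses $-\ln(\gamma_t\cdot\omega_t)$
END FOR.

This is the normalized loss (6) of [14]. If $\mathrm{Loss}_T(S)$ is the total loss of a strategy $S$ over $T$ days, then $e^{-\mathrm{Loss}_T(S)}$ is its wealth divided by that of an investor who holds the best stock every day. For constant rebalanced portfolios we put

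$$\mathrm{Loss}_T(\gamma):=-\sum_{t=1}^T\ln(\gamma\cdot\omega_t),\qquad L_T^*:=\min_{\gamma\in\Gamma}\mathrm{Loss}_T(\gamma).$$

For $\eta>1$, let $b_N(\eta)$ be the infimum of the numbers $b$ for which some strategy $S$ satisfies

$$\mathrm{Loss}_T(S)\le\eta L_T^*+b\qquad\text{for all }T\text{ and all }\omega_1,\dots,\omega_T\in\Omega.\tag{1}$$

The strategy may depend on $N$ and $\eta$, and need not be computable.

By *Cover's algorithm with prior* $P_0$ we mean the strategy that initially divides its capital among the constant rebalanced portfolios according to a probability distribution $P_0$ on $\Gamma$. It is the AA with learning rate $1$, and its loss is exactly

$$-\ln\int_\Gamma e^{-\mathrm{Loss}_T(\theta)}P_0(d\theta).\tag{2}$$

The same construction merges any countable pool of strategies. Its loss exceeds that of each member by at most minus the logarithm of the member's prior weight ([14], Theorem 1).

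For a set $A$ of stocks, $\mathbf 1_A$ is its indicator vector and $\gamma(A):=\sum_{n\in A}\gamma[n]$. We write $\mathbf e_n$ for $\mathbf 1_{\{n\}}$. The following constant occurs throughout:

$$I:=\int_0^1(1-s^\eta)^{-1/\eta}\,ds=\frac1\eta B\Bigl(\frac1\eta,1-\frac1\eta\Bigr)=\frac{\pi}{\eta\sin(\pi/\eta)}>1.\tag{3}$$

## 3 MANY STOCKS

**Theorem 1** *For every fixed $\eta>1$,*

$$\lim_{N\to\infty}\frac{b_N(\eta)}{N^{1/\eta}}=\frac\eta e\,I=\frac{\pi}{e\sin(\pi/\eta)}.$$

The lower bound comes from markets that disclose the stocks of a good portfolio one at a time. Let $1\le k\le N$. Given distinct stocks $n_1,\dots,n_k$ and integers $y_1,\dots,y_{k-1}\ge0$, put $A_i:=\{n_1,\dots,n_i\}$ and form the *disclosure sequence*

$$\mathbf e_{n_1},\ \underbrace{\mathbf 1_{A_1},\dots,\mathbf 1_{A_1}}_{y_1},\ \mathbf e_{n_2},\ \dots,\ \underbrace{\mathbf 1_{A_{k-1}},\dots,\mathbf 1_{A_{k-1}}}_{y_{k-1}},\ \mathbf e_{n_k}.\tag{4}$$

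Let $\mathcal D_k$ be the set of these sequences. Learner must keep money in the undisclosed stocks, since any day may bring a disclosure. On every other day that money is lost.

**Lemma 1** *For every strategy, the sum of $e^{-\mathrm{Loss}}$ over $\mathcal D_k$ is at most $1$. Consequently, if $g_1,\dots,g_k>0$ sum to $1$ and $s_i:=g_1+\dots+g_i$, then*

$$b_N(\eta)\ge\ln\frac{N!}{(N-k)!}+\ln Z(g),\qquad Z(g):=\prod_{i=1}^kg_i^\eta\prod_{i=1}^{k-1}\frac1{1-s_i^\eta}.$$

The proof is in Subsection 7.1. In Subsection 7.2 we choose $k$ and $g$ and obtain the lower bound of Theorem 1.

Our algorithm computes a provisional portfolio and then alters it to give more weight to the stocks it nearly ignores. The next lemma (proved in Subsection 7.3) shows how much weight the multiple $\eta$ pays for. Put

$$f(r):=\begin{cases}1-(1-r)^\eta,&0\le r\le1,\\ 1,&r>1.\end{cases}$$

This function is concave and nondecreasing, with $f(0)=0$ and $f(r)\le\eta r$.

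**Lemma 2** *For every $x\in\Gamma$ there is $v\in\Gamma$ such that*

$$\frac{f(Nx[n])}N\le v[n]\le\eta x[n]\quad\text{for all }n,\qquad v\cdot\omega\ge(x\cdot\omega)^\eta\quad\text{for all }\omega\in[0,1]^N.$$

Fix an accuracy parameter $\delta\in(0,1)$ and define

$$F(r):=(1-\delta)f(r)+\delta r,\qquad d(s):=\Bigl(\frac N{F(Ns)}\Bigr)^{1/\eta},\qquad\Psi(z):=\int_0^zd(s)\,ds.$$

We have $\delta r\le F(r)\le\eta r$. The function $d$ is continuous, decreasing and integrable at $0$, so $\Psi$ is concave. Our regularizer is

$$R(\gamma):=-\beta\sum_n\Psi(\gamma[n])+K\sum_n\gamma[n]\ln\gamma[n],\qquad\beta:=\frac{\eta e^{\delta-1}}{1-\delta},$$

where $K>0$ is supplied by Lemma 3 below.

**Algorithm 1** *On day $t$, let $x_t$ minimize*

$$G_{t-1}(\gamma):=\eta\,\mathrm{Loss}_{t-1}(\gamma)+R(\gamma)$$

*over $\Gamma$. Apply Lemma 2 to $x_t$ to obtain $v_t$, and play $\gamma_t:=(1-\delta)v_t+\delta x_t$.*

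The minimizer exists and is unique, by lower semicontinuity and strict convexity. All its coordinates are positive. Indeed, on moving from a boundary point where $G_{t-1}$ is finite towards the uniform portfolio, the entropy term has slope $-\infty$, while the other terms are convex and so increase at most linearly.

Let $D(\gamma,x):=R(\gamma)-R(x)-\nabla R(x)\cdot(\gamma-x)$. The analysis rests on an inequality for a single day, proved in Subsection 7.4.

**Lemma 3** *There is $K=K(\eta,\delta)>0$, independent of $N$, with the following property. Let $x\in\Gamma$ have positive coordinates, let $v$ be as in Lemma 2, and put $u:=(1-\delta)v+\delta x$. Then, for all $\gamma\in\Gamma$ and $\omega\in\Omega$,*

$$-\ln(u\cdot\omega)\le-\eta\ln(\gamma\cdot\omega)+D(\gamma,x).\tag{5}$$

Summing over the days (Subsection 7.5), we find that for every $N$ Algorithm 1 satisfies (1) with

$$b=\frac{e^\delta}{(1-\delta)^{1+1/\eta}}\cdot\frac\eta e\,I\,N^{1/\eta}+K(\eta,\delta)\ln N.\tag{6}$$

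Letting first $N\to\infty$ and then $\delta\to0$ gives the upper bound of Theorem 1.

## 4 HORSE RACES AND MIXTURES

In a *horse race* (a Kelley market in the terminology of [14]) every outcome is one of $\mathbf e_1,\dots,\mathbf e_N$. Let $b_N^{\rm race}(\eta)$ be defined as $b_N(\eta)$, but with (1) required only for horse races. At $\eta=1$ and a fixed horizon, this restriction does not change the minimax regret [10]. For $\eta>1$ it changes the leading term.

**Theorem 2** *For every fixed $\eta>1$,*

$$\lim_{N\to\infty}\frac{b_N^{\rm race}(\eta)}{N^{1/\eta}}=\frac\eta e.$$

(See Subsection 7.6.) General markets are therefore asymptotically harder by the factor $I$. This factor is $\pi/2$ at $\eta=2$ and tends to infinity as $\eta\downarrow1$.

Next let $b_N^{\rm mix}(\eta)$ be defined as $b_N(\eta)$, but with $S$ required to be Cover's algorithm. The prior is arbitrary and may depend on $N$ and $\eta$.

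**Theorem 3** *For every fixed $\eta>1$,*

$$\liminf_{N\to\infty}\frac{b_N^{\rm mix}(\eta)}{N^{1/\eta}}>\frac{\pi}{e\sin(\pi/\eta)}.$$

(See Subsection 7.7.) The theorem also limits the standard analysis of the AA at other learning rates. At rate $\rho>0$, inequality (3) and Lemmas 3 and 4 of [14] bound the loss of the AA by

$$-\frac{\max(1,\rho)}\rho\ln\int_\Gamma e^{-\rho\,\mathrm{Loss}_T(\theta)}P_0(d\theta).$$

This is never smaller than (2): use Jensen's inequality when $\rho<1$, and the nonnegativity of losses when $\rho>1$. So no learning rate and no prior on constant rebalanced portfolios make this bound yield the constant of Theorem 1.

## 5 SMALL LOSSES

When $N$ is fixed and $\eta$ approaches $1$, Cover's algorithm is optimal up to a bounded term, provided that the prior is chosen suitably. The Dirichlet prior of [3, 14] will not do. On the sequence $\mathbf e_1,\mathbf e_1,\dots$ its loss is unbounded although $L_T^*=0$.

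**Theorem 4** *Fix $N\ge2$. Uniformly in $\eta\in(1,2]$,*

$$b_N(\eta)=(N-1)\ln\frac1{\eta-1}+O(1),$$

*and the same holds for $b_N^{\rm mix}(\eta)$.*

The proof is in Subsection 7.8. Its lower bound again uses disclosure sequences.

These results also describe ordinary regret. Define the minimax regret at loss level $L$ by

$$r_N(L):=\inf_S\ \sup\bigl\{\mathrm{Loss}_T(S)-L_T^*:\ T\ge0,\ \omega_1,\dots,\omega_T\in\Omega,\ L_T^*\le L\bigr\}.$$

**Corollary 1**

1. *For fixed $N\ge2$ and $L\to\infty$, $r_N(L)=(N-1)\ln L+O(1)$.*
2. *For fixed $N\ge2$ there is a single prior with which Cover's algorithm always has regret at most $(N-1)\ln(L_T^*+3)+2\ln\ln(L_T^*+3)+O(1)$.*
3. *For fixed $\tau\in(0,1)$ and $N\to\infty$, $r_N(N^\tau)\sim(1/\tau-1)N^\tau$.*

(See Subsection 7.9.)

## 6 DISCUSSION

The analysis of Algorithm 1 uses only that the outcomes are nonzero vectors in $[0,1]^N$. The stocks can therefore be replaced by any $N$ investment strategies in a normalized market, provided that on no day do they all lose everything. The bound (6) then holds against every fixed convex combination of their portfolios.

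Our lower bounds use outcomes with zero entries. They do not apply to markets whose normalized price relatives are bounded away from zero, such as those arising from the long-short game of [14] under its bound on the returns.

Three questions remain. Theorems 1 and 4 describe two different limits, and we do not have an estimate of $b_N(\eta)$ that is sharp uniformly in both parameters. We do not know the exact asymptotics of $b_N^{\rm mix}(\eta)$ for large $N$. Finally, at learning rates other than $1$, Theorem 3 restricts only the AA's guarantee. Its actual loss at such a rate might still attain the constant of Theorem 1.

## 7 PROOFS

### 7.1 PROOF OF LEMMA 1

Suppose that the stocks disclosed so far form a set $A$ with $|A|<k$. The possible next outcomes in (4) are $\mathbf 1_A$, if $A\neq\emptyset$, and $\mathbf e_n$ for $n\notin A$. These vectors sum to $(1,\dots,1)$. Hence, for any portfolio $\gamma_t$, the corresponding numbers $\gamma_t\cdot\omega$ sum to $1$.

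Use these numbers as the transition probabilities of a random process that stops at the $k$th disclosure. The process produces each $\sigma\in\mathcal D_k$ with probability $e^{-\mathrm{Loss}}$, where the loss is that of the strategy on $\sigma$. This proves the first assertion.

On the sequence (4), the portfolio with $\gamma[n_i]=g_i$ satisfies

$$e^{-\mathrm{Loss}_T(\gamma)}=\prod_{i=1}^kg_i\prod_{i=1}^{k-1}s_i^{y_i}.\tag{7}$$

If a strategy satisfies (1), its value of $e^{-\mathrm{Loss}}$ is at least $e^{-b}$ times the $\eta$th power of (7). Summing over all $n_i$ and $y_i$ gives

$$1\ge e^{-b}\frac{N!}{(N-k)!}\,Z(g).$$

### 7.2 THE LOWER BOUND OF THEOREM 1

Let $k\ge2$. Define $0=s_0<s_1<\dots<s_k=1$ by

$$\int_0^{s_i}(1-s^\eta)^{-1/\eta}\,ds=\frac{iI}k,\tag{8}$$

and put $g_i:=s_i-s_{i-1}$. The integrand is increasing, so for $i<k$ we have $I/k\le g_i(1-s_i^\eta)^{-1/\eta}$. Equivalently,

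$$\frac{g_i^\eta}{1-s_i^\eta}\ge\Bigl(\frac Ik\Bigr)^\eta.$$

For the last interval, $1-s^\eta\ge1-s$ gives

$$\frac Ik\le\frac{g_k^{1-1/\eta}}{1-1/\eta},$$

so $\ln g_k\ge-O(\ln k)$. Therefore

$$\ln Z(g)\ge\eta k\ln\frac Ik-O(\ln k),\tag{9}$$

where the implied constant depends only on $\eta$. By Lemma 1,

$$b_N(\eta)\ge k\ln\frac{(N-k)I^\eta}{k^\eta}-O(\ln k).$$

Take $k:=\lfloor IN^{1/\eta}/e\rfloor$. Then $k=o(N)$ and the logarithm in the first term tends to $\eta$. Thus $b_N(\eta)\ge(1-o(1))\frac\eta eIN^{1/\eta}$.

### 7.3 PROOF OF LEMMA 2

Consider the polytope

$$Q:=\bigl\{v\in[0,\infty)^N:\ v(U)\le f(x(U))\text{ for every set }U\text{ of stocks}\bigr\}.$$

It contains the vector $w$ with $w[n]:=f(Nx[n])/N$. Indeed, by $f(0)=0$ and Jensen's inequality,

$$w(U)=\frac1N\sum_{n=1}^Nf\bigl(Nx[n]\mathbf 1_U[n]\bigr)\le f(x(U)).$$

Among the $v\in Q$ with $v\ge w$, choose one with the largest sum of coordinates. Call $U$ *tight* if $v(U)=f(x(U))$. Every stock belongs to a tight set, since otherwise its coordinate could be increased. If $U$ and $V$ are tight, the concavity of $f$ gives

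$$f(x(U\cup V))+f(x(U\cap V))\le f(x(U))+f(x(V))=v(U\cup V)+v(U\cap V).$$

As $v\in Q$, the set $U\cup V$ is then tight. So the set of all stocks is tight, and $\sum_nv[n]=f(1)=1$.

Taking $U=\{n\}$ in the definition of $Q$ gives $v[n]\le f(x[n])\le\eta x[n]$. Taking $U$ to be the complement of a set $A$ gives

$$v(A)\ge1-f(1-x(A))=x(A)^\eta.$$

Thus the convex function $\omega\mapsto(x\cdot\omega)^\eta-v\cdot\omega$ is nonpositive at the vertices of $[0,1]^N$, and hence on the whole cube.

### 7.4 PROOF OF LEMMA 3

Define

$$M:=\eta\delta^{-\eta-1},\qquad p_0:=\Bigl(\frac{\delta^2}M\Bigr)^{\eta/(\eta-1)},\qquad q_0:=\frac{p_0}\eta,\qquad K:=\frac{\eta^2}{2\delta(\eta-1)q_0^2}.$$

We may assume $\gamma\cdot\omega>0$. Put $p:=u\cdot\omega$ and $q:=x\cdot\omega\in(0,1]$. Lemma 2 gives

$$u[n]\ge\frac{F(Nx[n])}N,\qquad(1-\delta)q^\eta+\delta q\le p\le\eta q.\tag{10}$$

We have $D(\gamma,x)=\beta D_1+KD_2$, where

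$$D_1:=\sum_n\int_{x[n]}^{\gamma[n]}\bigl(d(x[n])-d(s)\bigr)\,ds,\qquad D_2:=\sum_n\gamma[n]\ln\frac{\gamma[n]}{x[n]}.$$

Each summand of $D_1$ is nonnegative because $d$ decreases, and $D_2\ge0$. We use $D_1$ when $p$ is small and $D_2$ otherwise.

**The case $p\le p_0$.** The inequalities $\delta r\le F(r)\le\eta r$ give

$$\frac{d(Ms)}{d(s)}\le\Bigl(\frac\eta{\delta M}\Bigr)^{1/\eta}=\delta.$$

So the $n$th summand of $D_1$ is at least $(1-\delta)\,d(x[n])\,(\gamma[n]-Mx[n])^+$. By (10), $u[n]\omega[n]\le p$ and $\omega[n]\le1$,

$$d(x[n])\ge u[n]^{-1/\eta}\ge(\omega[n]/p)^{1/\eta}\ge\omega[n]\,p^{-1/\eta}.$$

With $\mu:=e^{\delta-1}p^{-1/\eta}$ we obtain $\beta D_1\ge\eta\mu(\gamma\cdot\omega-Mq)$. Since $-\ln z+\mu z\ge1+\ln\mu$ for all $z>0$,

$$-\eta\ln(\gamma\cdot\omega)+\beta D_1\ge\eta(1+\ln\mu)-\eta\mu Mq=-\ln p+\eta(\delta-\mu Mq).$$

By (10), $q\le p/\delta$, so $\mu Mq\le Mp^{1-1/\eta}/\delta\le\delta$. This proves (5).

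**The case $p>p_0$.** Now $q>q_0$ by (10). Put $z[n]:=\eta(1-\omega[n])/q\ge0$. The convexity of $-\ln$ gives

$$-\eta\ln(\gamma\cdot\omega)\ge-\eta\ln q+\gamma\cdot z-x\cdot z.$$

By Jensen's inequality, followed by $-\ln a\ge1-a$ and $e^{-a}\le1-a+a^2/2$ for $a\ge0$,

$$\gamma\cdot z+KD_2\ge-K\ln\sum_nx[n]e^{-z[n]/K}\ge x\cdot z-\frac1{2K}\sum_nx[n]z[n]^2.$$

As $(1-\omega[n])^2\le1-\omega[n]$, the last sum is at most $\eta^2(1-q)/q_0^2$. Hence

$$-\eta\ln(\gamma\cdot\omega)+KD_2\ge-\eta\ln q-\delta(\eta-1)(1-q).$$

On the other hand, (10) and the concavity of $\ln$ give

$$\ln p\ge(1-\delta)\eta\ln q+\delta\ln q=\eta\ln q+\delta(\eta-1)\ln\frac1q\ge\eta\ln q+\delta(\eta-1)(1-q).$$

The last two displays prove (5).

### 7.5 THE UPPER BOUND OF THEOREM 1

The minimizer $x_t$ lies in the relative interior of $\Gamma$, so $\nabla G_{t-1}(x_t)\cdot(\gamma-x_t)=0$ for every $\gamma\in\Gamma$. Since $\mathrm{Loss}_{t-1}$ is convex,

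$$G_{t-1}(\gamma)\ge G_{t-1}(x_t)+D(\gamma,x_t).$$

Add $-\eta\ln(\gamma\cdot\omega_t)$ to both sides, apply Lemma 3 and minimize over $\gamma$. The result is

$$\min G_t\ge\min G_{t-1}-\ln(\gamma_t\cdot\omega_t).$$

Because $R\le0$, the total loss of Algorithm 1 is at most

$$\min G_T-\min G_0\le\eta L_T^*-\min R.$$

The function $R$ is convex and symmetric, so its minimum is at the uniform portfolio:

$$-\min R=\beta N\Psi(1/N)+K\ln N.$$

Finally, $F\ge(1-\delta)f$ and the substitution $s=1-r$ in (3) give

$$N\Psi(1/N)=N^{1/\eta}\int_0^1F(r)^{-1/\eta}\,dr\le(1-\delta)^{-1/\eta}IN^{1/\eta}.$$

This proves (6).

### 7.6 PROOF OF THEOREM 2

We use the convention $0\ln0=0$ and the identity

$$\max_{z>0}\ z\ln\frac a{z^\rho}=\frac\rho e\,a^{1/\rho}\qquad(a,\rho>0).\tag{11}$$

**Lower bound.** The sequences in $\mathcal D_k$ with all $y_i=0$ are horse races with $L_k^*=k\ln k$. There are at least $(N-k)^k$ of them. By Lemma 1, every strategy loses at least $k\ln(N-k)$ on one of them. So

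$$b_N^{\rm race}(\eta)\ge k\ln(N-k)-\eta k\ln k.$$

The choice $k:=\lfloor N^{1/\eta}/e\rfloor$ gives the required bound.

**Upper bound.** Put $\epsilon:=\eta-1$ and $\eta':=1+\epsilon/4$. By (6), there is $C=C(\eta)$ such that, for every $m\ge0$, some strategy for $m+1$ stocks satisfies (1) with multiple $\eta'$ and additive term $C(m+1)$. (For $m=0$ this is trivial.)

For each set $B$ of stocks we define an expert. It runs this strategy in an auxiliary horse race whose stocks are those of $B$ together with one extra stock. The extra stock wins whenever the real winner is outside $B$. In the real market, the expert spreads the weight of the extra stock evenly over all $N$ stocks. Merge the experts as in Section 2, with prior weights

$$\frac1{(N+1)\binom N{|B|}}.$$

Given a horse race of length $T$, let $B$ be the set of stocks that win at least twice, and put $m:=|B|$. Let $T_n$ be the number of wins of stock $n$, and let $k$ be the number of stocks that win exactly once. The best constant rebalanced portfolio in the auxiliary race loses

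$$L'=\sum_{n\in B}T_n\ln\frac T{T_n}+k\ln\frac Tk=L_T^*-k\ln k.$$

Since $T_n\ge2$ on $B$ and $\sum_{n\in B}T_n\le T$, Jensen's inequality gives $L'\ge2m\ln m$.

Expert $B$ loses at most $\eta'L'+C(m+1)+k\ln N$. Using $\binom Nm\le(eN/m)^m$ and $\eta-\eta'=3\epsilon/4$, we see that the loss of the merged strategy exceeds $\eta L_T^*$ by at most

$$k\ln\frac N{k^\eta}+m\ln\frac{e^{C+1}N}{m^{1+3\epsilon/2}}+C+\ln(N+1).$$

By (11), the first term is at most $\frac\eta eN^{1/\eta}$. The second is at most $O(N^{1/(1+3\epsilon/2)})$, which is $o(N^{1/\eta})$.

### 7.7 PROOF OF THEOREM 3

Suppose that Cover's algorithm with prior $P_0$ satisfies (1). Let $g_i$ and $s_i$ be given by (8). For $\theta\in\Gamma$ and a finite sequence $\sigma$ of outcomes, write $W_\theta(\sigma)$ for the product of $\theta\cdot\omega$ over the terms $\omega$ of $\sigma$.

Take $\sigma\in\mathcal D_k$ and append copies of $\mathbf 1_{A_k}$ to it. This does not change (7). Letting the number of copies tend to infinity in (1) and (2), we obtain by dominated convergence

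$$\int_{\{\theta:\,\theta(A_k)=1\}}W_\theta(\sigma)\,P_0(d\theta)\ge e^{-b}\prod_{i=1}^kg_i^\eta\prod_{i=1}^{k-1}s_i^{\eta y_i}.\tag{12}$$

The integrand contains the factor $\theta[n_1]\cdots\theta[n_k]$. So only portfolios $\theta$ with exactly $k$ nonzero coordinates contribute.

Let $1\le j\le k$, and sum (12) over the sequences with $y_1=\dots=y_{j-1}=0$. Fix $\theta$ with $k$ nonzero coordinates. The sum of $W_\theta(\sigma)$ over these sequences is at most the probability that the process of Subsection 7.1, driven by $\theta$, begins with $j$ disclosures. This probability is $j!$ times the $j$th elementary symmetric function of the $k$ nonzero coordinates. By Maclaurin's inequality it is largest when these coordinates are equal, so it is at most $\prod_{i=1}^{j-1}(1-i/k)$. Therefore

$$e^b\ge\frac{N!}{(N-k)!}\,Z(g)\prod_{i=1}^{j-1}\frac{1-s_i^\eta}{1-i/k}.\tag{13}$$

Put $\alpha:=(2I^\eta)^{-1/(\eta-1)}\in(0,1)$ and $j:=\lceil\alpha k\rceil$. The integrand in (8) is at least $1$, so $s_i\le iI/k$. For $i<j$ we have $i/k<\alpha$, and hence $s_i^\eta\le i/(2k)$.

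Since $\ln(1-a/2)-\ln(1-a)\ge a/2$ for $0\le a<1$, the logarithm of the product in (13) is at least

$$\sum_{i=1}^{j-1}\frac i{2k}=\frac{j(j-1)}{4k}\ge ck-\frac14,\qquad c:=\frac{\alpha^2}4>0.$$

Together with (9), this gives

$$b\ge k\ln\frac{(N-k)e^cI^\eta}{k^\eta}-O(\ln k).$$

Taking $k:=\lfloor I(e^cN)^{1/\eta}/e\rfloor$, we conclude that

$$\liminf_{N\to\infty}\frac{b_N^{\rm mix}(\eta)}{N^{1/\eta}}\ge e^{c/\eta}\,\frac\eta e\,I>\frac\eta e\,I.$$

### 7.8 PROOF OF THEOREM 4

As $b_N(\eta)\le b_N^{\rm mix}(\eta)$, it suffices to bound the former from below and the latter from above. Constants in this subsection depend only on $N$.

**Lower bound.** Consider the sequences in $\mathcal D_N$ with $n_i=i$ and $1\le y_1\le\dots\le y_{N-1}$. For such a sequence, put $\gamma[i+1]:=1/(2Ny_i)$ for $1\le i<N$. Give the remaining weight, which is at least $1/2$, to stock $1$.

Then $\gamma(A_i)\ge1-1/(2y_i)$, so $\gamma(A_i)^{y_i}\ge1/2$. By (7),

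$$L_T^*\le\sum_{i=1}^{N-1}\ln y_i+C_N,\qquad C_N:=\ln2+(N-1)\ln(4N).\tag{14}$$

If (1) holds, Lemma 1 gives

$$e^b\ge e^{-2C_N}\sum_{1\le y_1\le\dots\le y_{N-1}}\ \prod_iy_i^{-\eta}\ge\frac{e^{-2C_N}}{(N-1)!}\Bigl(\sum_{y=1}^\infty y^{-\eta}\Bigr)^{N-1}.$$

The last sum is at least $1/(\eta-1)$, which proves the lower bound.

**The prior.** Put $\nu:=(\eta-1)/(3N)$. To draw $\theta$ from $P_0$, first choose uniformly a pair $(A,m)$, where $A$ is a set of stocks and $m\in A$. For $n\in A\setminus\{m\}$, draw independent variables $U_n$ with density

$$\sqrt{\frac\nu{\pi u}}\;e^{-\nu u},\qquad u>0,$$

and set $\theta[n]:=e^{-U_n}$. Set $\theta[n]:=0$ outside $A$, and give the remaining weight to $m$. If that weight is negative, take $\theta:=\mathbf e_m$ instead.

Fix $\omega_1,\dots,\omega_T$. Let $\gamma$ minimize $\mathrm{Loss}_T(\gamma)+|\operatorname{supp}\gamma|$ over $\Gamma$; the minimum exists by lower semicontinuity. Then

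$$L:=\mathrm{Loss}_T(\gamma)\le L_T^*+N.$$

Let $A$ be the support of $\gamma$, let $m$ be a stock of largest weight, and put $A':=A\setminus\{m\}$. Write $q_t:=\gamma\cdot\omega_t$ and $\ell_t:=-\ln q_t\ge0$. For $n\in A'$, put $u_n:=-\ln\gamma[n]\ge\ln2$.

**Step 1: $u_n\le L+1$ for $n\in A'$.** Suppose that $\gamma[n]<e^{-L-1}$. Then $q_t\ge e^{-L}>2\gamma[n]$ for all $t$. Deleting stock $n$ from $\gamma$ and renormalizing increases the loss on day $t$ by at most

$$\ln\frac{q_t(1-\gamma[n])}{q_t-\gamma[n]}\le\frac{\gamma[n](1-q_t)}{q_t-\gamma[n]}\le2\gamma[n]\,(e^{\ell_t}-1).$$

The total increase is at most $2\gamma[n](e^L-1)<1$, while the support shrinks by one. This contradicts the choice of $\gamma$.

**Step 2: a second-order estimate.** For $n\in A'$, put

$$a_t[n]:=\frac{\gamma[n]\,(\omega_t[n]-\omega_t[m])}{q_t}.$$

Since $\gamma$ minimizes the loss among portfolios with support $A$, we have $\sum_ta_t[n]=0$.

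Because $\gamma[n]\le\gamma[m]$, both $\gamma[n]\omega_t[n]$ and $\gamma[n]\omega_t[m]$ lie in $[0,q_t]$. Likewise, both $\gamma[n](1-\omega_t[n])$ and $\gamma[n](1-\omega_t[m])$ lie in $[0,1-q_t]$. Hence

$$|a_t[n]|\le\min(1,e^{\ell_t}-1)\le2\ell_t.$$

We also have $|a_t[n]|\le\gamma[n]/q_t=e^{\ell_t-u_n}$.

If $\ell_t\ge u_n/2$, then $a_t[n]^2\le1\le2\ell_t/u_n$. Otherwise $a_t[n]^2\le2\ell_te^{-u_n/2}\le2\ell_t/u_n$. Summing over $t$ gives

$$\sum_ta_t[n]^2\le\frac{2L}{u_n}.\tag{15}$$

**Step 3: a set of good portfolios.** Put

$$h_n:=\frac1{2N}\sqrt{\frac{u_n}{L+1}}.$$

By Step 1, $h_n\le1/(2N)$. Let $E$ be the event that the prior selects the pair $(A,m)$ and that $U_n\in[u_n,u_n+h_n]$ for all $n\in A'$.

On $E$ we have $\theta[n]=(1-\kappa_n)\gamma[n]$ for $n\in A'$, with $0\le\kappa_n\le h_n$. Therefore

$$\theta\cdot\omega_t=q_t(1-z_t),\qquad z_t:=\sum_{n\in A'}\kappa_na_t[n].$$

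Here $|z_t|\le1/2$ and $\sum_tz_t=0$. Using $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$, the Cauchy–Schwarz inequality and (15), we get

$$\mathrm{Loss}_T(\theta)-L\le\sum_tz_t^2\le N\sum_{n\in A'}h_n^2\,\frac{2L}{u_n}\le\frac12.$$

Since $h_n\le u_n\le L+1$, the probability that $U_n\in[u_n,u_n+h_n]$ is at least

$$h_n\sqrt{\frac\nu{2\pi u_n}}\;e^{-2\nu(L+1)}=\frac\nu{2N\sqrt{2\pi}}\cdot\frac{e^{-2\nu(L+1)}}{\sqrt{\nu(L+1)}}\ge\frac\nu{6N}\,e^{-3\nu(L+1)}.$$

There are at most $N2^N$ pairs $(A,m)$, and $|A'|\le N-1$. Restricting the integral in (2) to $E$ bounds the loss of Cover's algorithm by

$$L+\frac12+\ln(N2^N)+(N-1)\Bigl(\ln\frac{6N}\nu+3\nu(L+1)\Bigr).$$

This is at most $\eta L+(N-1)\ln\frac1{\eta-1}+O(1)$. Finally, $\eta L\le\eta L_T^*+2N$.

### 7.9 PROOF OF COROLLARY 1

**Proof of 1.** The upper bound is Theorem 4 with $\eta=1+1/L$.

For the lower bound, let $L>C_N$ and put $Y:=\exp\bigl((L-C_N)/(N-1)\bigr)$. The sequences used in (14) satisfy $L_T^*\le L$ when all $y_i\le Y$. If a strategy has regret at most $r$ on each of them, Lemma 1 gives

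$$e^r\ge\frac{e^{-C_N}}{(N-1)!}\Bigl(\sum_{1\le y\le Y}\frac1y\Bigr)^{N-1}\ge\frac{e^{-C_N}}{(N-1)!}\Bigl(\frac{L-C_N}{N-1}\Bigr)^{N-1}.$$

**Proof of 2.** Mix the priors of Theorem 4 for $\eta=1+2^{-j}$, $j=0,1,\dots$, with weights $1/((j+1)(j+2))$. For every $j$, the regret is then at most

$$2^{-j}L_T^*+(N-1)j\ln2+2\ln(j+2)+O(1).$$

Take $j:=\lceil\log_2(L_T^*+1)\rceil$.

**Proof of 3.** For every $\eta>1/\tau$, Theorem 1 gives $r_N(N^\tau)\le(\eta-1)N^\tau+o(N^\tau)$. Letting $\eta\downarrow1/\tau$ gives the upper bound.

For the lower bound, let $k$ be the largest integer with $k\ln k\le N^\tau$. Then $k\ln k\sim N^\tau$ and $\ln k\sim\tau\ln N$. As in Subsection 7.6, every strategy loses at least $k\ln(N-k)\sim N^\tau/\tau$ on some sequence with $L_k^*=k\ln k$. Its regret on that sequence is at least $(1/\tau-1-o(1))N^\tau$.
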